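# Time Reversal for Clifford Unitaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that applying the inverse of an unknown $n$-qubit Clifford unitary $C$ takes $\Theta(n)$ queries to $C$. A deterministic protocol does so exactly with $2n+5$ queries. Every protocol needs at least $n-6$, even if it is adaptive, approximate, and allowed controlled queries to both $C$ and $C^*$. For preparing the single state $C^\dagger|0^n\rangle$, we find a sharp threshold at $n$ queries: the optimal fidelity with $t$ queries is $\Theta(\min\{1,2^{t-n}\})$. Below the threshold, queries reveal almost nothing about this state. As a consequence, one row of the symplectic matrix of $C$ costs $\Theta(n)$ queries, although one column costs only four.

## I. Introduction

Running an arbitrary unknown $n$-qubit unitary backwards takes $\Theta(4^n)$ forward queries, whether the reversal is exact [1, 2] or approximate [3]. When the unitary is known to be Clifford, tomography offers a far cheaper route, since one can learn the unitary and compile its inverse.

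Low [4] learned a Clifford $C$ with $4n+1$ queries, using both $C$ and $C^\dagger$. Skaras and Ginsparg [5] removed the need for $C^\dagger$ at the price of only two more queries. Their Twin-$C$ circuit applies $C$ to both halves of a Bell state, so that one of the two queries acts as $C^T$, and $C^T$ differs from $C^\dagger$ by a Pauli operator. More recently, Chang, Caro, Larocca and West [6] showed that bounded-error learning takes $2n+\mathcal O(1)$ forward queries.

The Twin-$C$ circuit raises a question: is the inverse of a Clifford dispensable for tasks other than tomography? In particular, can $C^\dagger$ be simulated with a constant number of queries? Lower bounds for learning do not decide this, because a protocol can transform $C$ without learning it. Indeed, the identities of ref. [5] give an exact implementation of $C^*$ with three queries. The lower bounds for general unitaries say little either. The fidelity of a $t$-query inversion protocol is a moment of order $t+1$, and the Clifford group is a 3-design but not a 4-design [7], so those bounds transfer directly only for $t\le2$. We know of no earlier lower bound for Clifford inversion that grows with $n$.

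In this work, we show that the cost of inversion is linear in $n$. For the state $C^\dagger|0^n\rangle$ we determine it up to an additive constant, and for the full channel up to a factor of two. Both lower bounds follow from one theorem, which says that substantially fewer than $n$ queries give almost no advantage in any task concerning $C^\dagger|0^n\rangle$.

The proof is a recording argument in the spirit of Zhandry [8] and Ma and Huang [9]. Tang and Wright [10] used recording to separate forward from inverse access for other ensembles, and exact recording oracles exist for every compact group [11]. Our record is a quadratic form, which labels a character of the diagonal Clifford gates. The rank of such characters goes back to Gurevich and Howe [12], and the same characters are used in ref. [6]. The representations and symmetries attached to quadratic forms are known [13–15], and we prove the facts we need about them. The new step is a bound on how fast adaptive queries can leave the space of records.

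## II. Background

Let $d=2^n$, and write $\propto$ for equality up to a phase. We label Pauli operators by $v=(a,c)\in\mathbb F_2^{2n}$, with $P^v\propto Z^aX^c$. Let $\mathcal C_n$ be the finite group generated by the gates $H_i$, $R_i=\mathrm{diag}(1,i)$ and $\mathrm{CNOT}_{ij}$. It contains every Clifford unitary up to phase and is closed under transposition.

Each $C\in\mathcal C_n$ has a symplectic matrix $S$, defined by $CP^vC^\dagger=\pm P^{Sv}$. These matrices act transitively on nonzero labels. They satisfy $S^{-1}=\Lambda S^T\Lambda$, where $\Lambda$ exchanges the two halves of a label.

**Lemma 1** (ref. [5], Lemmas 1 and 3). *For every $C\in\mathcal C_n$ there is a label $F_0=(\gamma,\lambda)$ with $CC^T\propto P^{F_0}$. The Twin-$C$ circuit, which applies $C\otimes C$ to the Bell state with label $J$ and measures in the Bell basis, outputs $SJ+F_0$ with certainty.*

Two queries therefore give $F_0$, and two more give any column of $S$. The lemma also implies

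$$C^*\propto P^{F_0}C,\qquad C^T\propto C^\dagger P^{F_0},\qquad C^\dagger|0^n\rangle\propto C^T|\lambda\rangle. \tag{1}$$

The first relation is the three-query implementation of $C^*$ mentioned above.

A *$t$-query protocol* is any quantum circuit, with arbitrary ancillas and measurements, that uses the oracle $t$ times. For lower bounds we allow each query to apply $I$, $C$ or $C^*$, selected coherently by a control register. Our algorithms use only uncontrolled queries to $C$.

A *quadratic space* is a finite-dimensional $\mathbb F_2$-vector space $W$ with a map $q:W\to\mathbb Z_4$ such that

$$q(u+v)=q(u)+q(v)+2\,u\cdot v,$$

where $u\cdot v\in\mathbb F_2$ is a nondegenerate symmetric bilinear form. Setting $v=u$ shows that $u\cdot u=q(u)\bmod 2$. Let $\mathcal H_W=\mathbb C[W]^{\otimes n}$, with basis states $|w\rangle=|w_1,\dots,w_n\rangle$ for $w_i\in W$. Define

$$
\begin{aligned}
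\rho_W(R_j)&:\ |w_j\rangle\mapsto i^{q(w_j)}|w_j\rangle,\\
\rho_W(H_j)&:\ |w_j\rangle\mapsto |W|^{-1/2}\textstyle\sum_{u\in W}(-1)^{u\cdot w_j}|u\rangle,\\
\rho_W(\mathrm{CNOT}_{jk})&:\ |w_j,w_k\rangle\mapsto|w_j,w_k+w_j\rangle.
\end{aligned}\tag{2}
$$

We call $W$ *admissible* if these unitaries extend to a representation of $\mathcal C_n$. The zero space gives the trivial representation. The one-dimensional spaces $L_\pm$ with $q(1)=\pm1$ give $C$ and $C^*$. Orthogonal sums give tensor products, so they preserve admissibility.

Finally, let $O:W\to W'$ be a linear bijection preserving $q$. By eq. (2), the unitary $|w_1,\dots,w_n\rangle\mapsto|Ow_1,\dots,Ow_n\rangle$ intertwines $\rho_W$ and $\rho_{W'}$.

## III. Reversing Clifford Unitaries

In this section we give two protocols. The first prepares $C^\dagger|0^n\rangle$, and the second applies $C^\dagger$ to an unknown input. Both use only Clifford gates, computational basis measurements, and polynomial-time classical processing.

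### A. Algorithms

Querying $C$ on half of a maximally entangled state gives

$$d^{-1/2}\sum_x|x\rangle\otimes C|x\rangle=d^{-1/2}\sum_y C^T|y\rangle\otimes|y\rangle. \tag{3}$$

Measuring the second register leaves $C^T|y\rangle$ for a known, uniformly random $y\in\mathbb F_2^n$. This is the usual teleportation approach to transposition [16]. By eq. (1) we want $y=\lambda$, which has probability only $1/d$. The following lemma lets us add the labels of different samples.

**Lemma 2.** *Let $x\in\mathbb F_2^m$ have Hamming weight $1\bmod 4$. There is a CNOT circuit, depending only on $x$, that takes the states $C^T|y_1\rangle,\dots,C^T|y_m\rangle$ and one blank register and leaves the state $C^T|\sum_kx_ky_k\rangle$ in the blank register.*

*Proof.* Take $W=L_+^{\oplus(m+1)}$, so that $q$ is Hamming weight modulo 4 and $\rho_W(C)=C^{\otimes(m+1)}$. The vector $z=(x,1)$ has $q(z)=2$ and $z\cdot z=0$. The linear map $u\mapsto u+(z\cdot u)z$ is therefore an involution. It preserves $q$, because $q(u+z)=q(u)+2+2$ whenever $z\cdot u=1$.

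The associated unitary is a CNOT circuit that commutes with $(C^T)^{\otimes(m+1)}$. On basis states it acts by

$$y_j\mapsto y_j+z_j\textstyle\sum_{k=1}^{m+1}z_ky_k.$$

In particular, it replaces $y_{m+1}$ by $\sum_{k\le m}x_ky_k$, which does not depend on $y_{m+1}$. Expanding the blank register in the basis $C^T|y_{m+1}\rangle$ proves the claim. ∎

**Theorem 1.** *For every $t\ge3$ there is a $t$-query protocol that, for every $C\in\mathcal C_n$, either prepares $C^\dagger|0^n\rangle$ exactly or reports failure. It succeeds with probability at least $1/(1+2^{n-t+5})$.*

*Proof.* Use two queries to learn $\lambda$, and the other $m=t-2$ queries to obtain $C^T|y_1\rangle,\dots,C^T|y_m\rangle$ from eq. (3). Search for an $x$ of weight $1\bmod4$ with $\sum_kx_ky_k=\lambda$. If one exists, Lemma 2 and eq. (1) give the desired state.

The number of strings of weight $1\bmod4$ is

$$K=2^{m-2}+2^{m/2-1}\sin(\pi m/4)\ge2^{m-3}.$$

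Each is a solution with probability $1/d$. These events are pairwise independent, since distinct nonzero binary vectors are linearly independent. If $\nu$ counts the solutions, the Cauchy–Schwarz inequality gives

$$\Pr[\nu>0]\ge\frac{(\mathbb E\nu)^2}{\mathbb E\nu^2}\ge\frac{(K/d)^2}{K/d+(K/d)^2}\ge\frac1{1+2^{n-t+5}}.$$

The search is efficient. The weight condition is equivalent to $\sum_kx_k=1$ and $\sum_{j<k}x_jx_k=0$ over $\mathbb F_2$. After solving the linear constraints, one quadratic equation remains. A quadratic function is determined by its values on inputs of weight at most two, so it suffices to try those assignments of the free variables. ∎

To invert $C$ on an unknown input, we learn only half of $S$. The part left unlearned has order dividing four.

**Theorem 2.** *There is a deterministic protocol that applies $C^\dagger$ exactly, up to global phase, with $2n+5$ queries to $C$. The same holds for $C^T$.*

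*Proof.* Run the Twin-$C$ circuit on the label $0$ and on the labels of $Z_1,\dots,Z_n$. By Lemma 1, these $2n+2$ queries determine $F_0$ and each $CZ_iC^\dagger$ up to sign. These Paulis are independent and commute, so we can compile a Clifford $B$ with $BZ_iB^\dagger=\pm CZ_iC^\dagger$ for all $i$ [17].

The unitary $E=B^\dagger C$ fixes every $Z_i$ up to sign. Since it preserves commutation relations, its symplectic matrix has the form

$$\begin{pmatrix}I&T\\0&I\end{pmatrix},$$

whose square is the identity. Thus $E^2$ is proportional to a Pauli, and $E^4\propto I$. We conclude that

$$C^\dagger=E^{-1}B^\dagger\propto(B^\dagger C)^3B^\dagger,$$

which uses three more queries. Eq. (1) then gives $C^T$ at no further cost. ∎

### B. Discussion

Theorem 2 roughly halves the cost of exact inversion through the deterministic learners of refs. [4, 5]. It has the same leading term as the learner of ref. [6], but it makes no error and needs no collective non-Clifford measurement.

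Theorem 1 begins to succeed at about $n$ queries, because that is when $\lambda$ enters the span of the random outcomes $y_k$. A protocol can choose the inputs to $C$, but these outcomes are outputs. We next show that no adaptive strategy can force a useful linear relation among the outputs any sooner.

## IV. Hiding the Reversed State from Forward Queries

From now on, $C$ is uniformly random in $\mathcal C_n$. After purification, the state of a protocol is a function $\psi$ from $\mathcal C_n$ to a workspace $\mathcal A$. We use the norm $\|\psi\|^2=\mathbb E_C\|\psi(C)\|^2$.

For an admissible space $W$, define the twirl

$$\mathcal T(A)=\mathbb E_C\,\rho_W(C)^\dagger A\,\rho_W(C).$$

For nonzero $x\in W$, let $\Pi_x$ project onto the tuples whose entries all lie in the hyperplane $x^\perp$. Our first lemma shows that a random Clifford rarely produces such a tuple, except from a subspace that carries a smaller representation. The projectors below are the code projectors of refs. [14, 15].

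**Lemma 3.** *There is a projector $Q_x\le\Pi_x$ that commutes with $\rho_W$ and satisfies*

$$\mathcal T(\Pi_x)\le Q_x+\frac2dI. \tag{4}$$

*If $q(x)\ne0$, then $Q_x=0$. If $q(x)=0$, then $W'=x^\perp/\langle x\rangle$ is admissible, and $Q_x=VV^\dagger$ for an isometry $V$ with $\rho_W(C)V=V\rho_{W'}(C)$. For tuples $w$ with entries in $x^\perp$, we have $V^\dagger|w\rangle=d^{-1/2}|\bar w\rangle$, where $\bar w$ is the image of $w$ in $W'$.*

*Proof.* On the $j$th tensor factor, define $\hat X_j|u\rangle=|u+x\rangle$ and $\hat Z_j|u\rangle=(-1)^{x\cdot u}|u\rangle$. Then $\Pi_x=d^{-1}\sum_{a\in\mathbb F_2^n}\hat Z^a$. By eq. (2), conjugation by the generators acts as

$$
\begin{aligned}
H_j&:\ \hat X_j\leftrightarrow\hat Z_j,\\
R_j&:\ \hat X_j\mapsto i^{q(x)}\hat X_j\hat Z_j,\\
\mathrm{CNOT}_{jk}&:\ \hat X_j\mapsto\hat X_j\hat X_k,\quad \hat Z_k\mapsto\hat Z_j\hat Z_k,
\end{aligned}
$$

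and fixes the remaining operators.

Suppose $q(x)$ is odd. Then $H_jR_j^2H_j$ negates $\hat Z_j$ and fixes the other $\hat Z_k$. Hence $\mathcal T(\hat Z^a)=0$ for $a\ne0$, and $\mathcal T(\Pi_x)=I/d$.

Suppose $q(x)$ is even, so that all the $\hat X_j$ and $\hat Z_k$ commute. Set $\kappa=i^{q(x)}=\pm1$ and $E_{a,c}=\kappa^{a\cdot c}\hat Z^a\hat X^c$. The gates $H_j$ and $\mathrm{CNOT}_{jk}$ preserve $a\cdot c$, while $R_j$ changes it by $c_j$ and supplies a factor $\kappa^{c_j}$. It follows that $\rho_W(C)E_v\rho_W(C)^\dagger=E_{Sv}$, with no sign. Therefore

$$\Omega=\frac1{d^2}\sum_vE_v=\prod_j\frac{I+\hat Z_j+\hat X_j+\kappa\hat Z_j\hat X_j}4$$

commutes with $\rho_W$. Transitivity gives $\mathcal T(E_v)=(d^2\Omega-I)/(d^2-1)$ for $v\ne0$, and so

$$\mathcal T(\Pi_x)=\frac{I+d\,\Omega}{d+1}.$$

If $q(x)=2$, each factor of $\Omega$ has eigenvalues $\pm1/2$. Then $\|\Omega\|=1/d$, and eq. (4) holds with $Q_x=0$.

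If $q(x)=0$, then $\Omega$ projects onto the joint $+1$ eigenspace of the $\hat X_j$ and $\hat Z_j$, and eq. (4) holds with $Q_x=\Omega$. In this case $x\in x^\perp$, and $q(u+x)=q(u)$ for $u\in x^\perp$. So $q$ descends to $W'$, which is nondegenerate because $(x^\perp)^\perp=\langle x\rangle$. The range of $\Omega$ has the orthonormal basis

$$V|\bar w\rangle=\bigotimes_j\frac{|w_j\rangle+|w_j+x\rangle}{\sqrt2}.$$

On this basis, $R_j$ and $\mathrm{CNOT}_{jk}$ visibly act as in eq. (2) for $W'$. So does $H_j$, since $|W|=4|W'|$ and it maps

$$\frac{|u\rangle+|u+x\rangle}{\sqrt2}\mapsto|W'|^{-1/2}\sum_{\bar v\in W'}(-1)^{u\cdot v}\,\frac{|v\rangle+|v+x\rangle}{\sqrt2}.$$

Thus $\rho_{W'}$ is a subrepresentation of $\rho_W$, as claimed. ∎

We will describe the state of a protocol using functions of the form

$$\psi(C)=\big(\langle w|\rho_W(C)\otimes I\big)|\phi\rangle,\qquad|\phi\rangle\in\mathcal H_W\otimes\mathcal A, \tag{5}$$

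where $W$ is admissible and $w\in W^n$. These functions have two useful properties.

First, they are sorted by a quadratic form. For $a\in\mathbb F_2^n$, let $D_a|y\rangle=i^{a\cdot y}|y\rangle$, with $a\cdot y\in\{0,1\}$. For $a\neq0$, this is a phase gate conjugated by a CNOT circuit that computes $a\cdot y$. Eq. (2) then gives

$$\psi(D_aC)=i^{\xi(a)}\psi(C),\qquad\xi(a)=q\big(\textstyle\sum_ja_jw_j\big). \tag{6}$$

The maps $\psi(C)\mapsto\psi(D_aC)$ are unitary, so functions with different forms $\xi$ are orthogonal.

Second, their norms can be computed by averaging. Let $U\subseteq W$ be the span of $w_1,\dots,w_n$, let $r=\dim U$, and let $\Sigma_U$ project onto the tuples that span $U$. There are $N_r=\prod_{j=0}^{r-1}(d-2^j)$ such tuples, and CNOT circuits permute them transitively. Let $M(C)$ be operators on $\mathcal A$ with $M(AC)=M(C)$ for every CNOT circuit $A$. Replacing $C$ by $AC$ and averaging over $A$ gives

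$$\mathbb E_C\langle\psi(C)|M(C)|\psi(C)\rangle=\frac1{N_r}\,\mathbb E_C\langle\phi|\rho_W(C)^\dagger\Sigma_U\rho_W(C)\otimes M(C)|\phi\rangle. \tag{7}$$

In particular, $\|\psi\|^2=\langle\phi|\mathcal T(\Sigma_U)|\phi\rangle/N_r$, where we omit the identity on $\mathcal A$.

Call $(W,w)$ a *record of rank $r$* if $w$ spans $W$ and $\dim W=r$. For $W=L_+^{\oplus r}$, a record is a list of $r$ linearly independent query outputs.

For a record, the kernel of $a\mapsto\sum_ja_jw_j$ is the radical of the bilinear form associated with $\xi$. Two records with the same $\xi$ are therefore related by a $q$-preserving bijection that sends $w_j$ to $w'_j$. They have the same rank and define the same space of functions (5), which we denote $\mathcal G_\xi$. Let $\mathcal G_{\le r}$ be the orthogonal sum of the $\mathcal G_\xi$ of rank at most $r$. Operations that do not depend on $C$ preserve each $\mathcal G_\xi$.

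**Lemma 4.** *For a record of rank $r\le n-2$, every $\psi\in\mathcal G_\xi$ can be written in the form (5) with*

$$\|\phi\|^2\le\frac{N_r\|\psi\|^2}{1-2^{r+1}/d}\le2N_r\|\psi\|^2.$$

*Proof.* The common kernel of the projectors $Q_x$, for $x\neq0$, is invariant under $\rho_W$. It contains $|w\rangle$, because $Q_x\le\Pi_x$ and $w$ lies in no hyperplane. Projecting $\phi$ onto this kernel therefore leaves $\psi$ unchanged, and we may assume $Q_x\phi=0$ for all $x\neq0$.

Every tuple that fails to span $W$ lies in some hyperplane, so $\Sigma_W\ge I-\sum_{x\ne0}\Pi_x$. Eqs. (7) and (4) now give

$$N_r\|\psi\|^2\ge\Big(1-2^r\cdot\frac2d\Big)\|\phi\|^2.\qquad∎$$

The next lemma is the main step. A query almost always either adds an independent output to the record or erases one.

**Lemma 5.** *Let $r\le n-2$ and $\psi\in\mathcal G_{\le r}$. After one query, $\psi$ is within distance $2\sqrt{2^r/d}\,\|\psi\|$ of $\mathcal G_{\le r+1}$.*

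*Proof.* The three branches of a query have orthogonal control states, and the identity branch does nothing. It therefore suffices to treat a query to $C$ or to $C^*$.

Suppose first that $\psi\in\mathcal G_\xi$ for a single record $(W,w)$ of rank $k\le r$, and choose $\phi$ as in Lemma 4. Let $W^+=W\oplus L_\pm$, with the sign set by the type of query. We regard the query register as the new tensor factor of $\mathcal H_{W^+}$. After the query, the component with $|y\rangle$ in that register is

$$\psi_y(C)=\langle w^+|\rho_{W^+}(C)|\phi\rangle,\qquad w_j^+=(w_j,y_j).$$

If $w^+$ spans $W^+$, then $\psi_y$ belongs to a record of rank $k+1$, and we set $e_y=0$.

Otherwise, $w^+$ spans the graph of a linear functional on $W$. This means that $y_j=u\cdot w_j$ for some $u\in W$, which happens for exactly $2^k$ strings $y$. The graph is the hyperplane $x^\perp$ with $x=(u,1)$. Define

$$e_y(C)=\langle w^+|\rho_{W^+}(C)(I-Q_x)|\phi\rangle.$$

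By Lemma 3, the difference $\psi_y-e_y$ is either zero or

$$d^{-1/2}\langle\bar w^+|\rho_{W'}(C)V^\dagger|\phi\rangle,\qquad W'=x^\perp/\langle x\rangle.$$

The tuple $\bar w^+$ spans $W'$, so this difference belongs to a record of rank $k-1$.

To bound $e_y$, apply eq. (7) to the $k$-dimensional span $x^\perp$. Using $\Sigma_{x^\perp}\le\Pi_x$, eq. (4) and Lemma 4, we obtain

$$\|e_y\|^2\le\frac1{N_k}\langle\phi|(I-Q_x)\mathcal T(\Pi_x)(I-Q_x)|\phi\rangle\le\frac{2\|\phi\|^2}{dN_k}\le\frac4d\|\psi\|^2.$$

Summing over the $2^k$ strings gives $\sum_y\|e_y\|^2\le4(2^r/d)\|\psi\|^2$.

Now let $\psi=\sum_\xi\psi_\xi$ be a general element of $\mathcal G_{\le r}$, with error terms $e_{\xi,y}$. Terms with different $y$ are orthogonal in the query register. For fixed $y$, the term $e_{\xi,y}$ is a function of type (5) with form $a\mapsto\xi(a)\pm a\cdot y$. These forms are distinct for distinct $\xi$, so the terms are orthogonal by eq. (6). The squared errors therefore add, and their total is at most $4(2^r/d)\|\psi\|^2$. ∎

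We can now prove the lower bound. Write $s(C)=C^\dagger|0^n\rangle\langle0^n|C$. Any task concerning this state can be described by operators $0\le M_s\le I$, where $M_s$ accepts the outputs that are correct for $s$. The best success probability with no queries is

$$\beta=\big\|\mathbb E_C\,M_{s(C)}\big\|.$$

**Theorem 3.** *Let $\sigma_C$ be the output of any $t$-query protocol, and let $p=\mathbb E_C\operatorname{Tr}[M_{s(C)}\sigma_C]$. Then*

$$\sqrt p\le\sqrt\beta+6\cdot2^{(t-n)/2}.$$

*Proof.* Let $\epsilon=2^{(t-n)/2}$. The claim is trivial unless $t\le n-2$, so assume $\epsilon\le1/2$.

The initial state does not depend on $C$, so it lies in $\mathcal G_{\le0}$. At each query, apply Lemma 5 to the projection of the current state onto the space of records. The remainder evolves unitarily. The final state $\psi$ therefore has a projection $g$ onto $\mathcal G_{\le t}$ with $\|g\|\le1$ and

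$$\|\psi-g\|\le2\sum_{r=0}^{t-1}\sqrt{2^r/d}\le5\epsilon. \tag{8}$$

Define the operator $\mathbf M$ by $(\mathbf M\psi)(C)=M_{s(C)}\psi(C)$. Then $0\le\mathbf M\le I$ and $\sqrt p=\|\mathbf M^{1/2}\psi\|$.

The gates $D_a$ fix $|0^n\rangle$, so $s(D_aC)=s(C)$. Hence $\mathbf M$ preserves each joint eigenspace in eq. (6), and writing $g=\sum_\xi g_\xi$ gives

$$\langle g,\mathbf Mg\rangle=\sum_\xi\langle g_\xi,\mathbf Mg_\xi\rangle.$$

CNOT circuits also fix $|0^n\rangle$, so eq. (7) applies with $M(C)=M_{s(C)}$. Let $r\le t$ be the rank of $\xi$, and represent $g_\xi$ by a vector $\phi$ from Lemma 4. Since $\Sigma_W\le I$,

$$\langle g_\xi,\mathbf Mg_\xi\rangle\le\frac1{N_r}\langle\phi|I\otimes\mathbb E_CM_{s(C)}|\phi\rangle\le\frac{\beta\,\|g_\xi\|^2}{1-2\epsilon^2}.$$

For $\epsilon\le1/2$ we have $(1-2\epsilon^2)^{-1/2}\le1+\epsilon$. Summing over $\xi$ and using $\beta\le1$ gives $\|\mathbf M^{1/2}g\|\le\sqrt\beta+\epsilon$. Combining this with eq. (8) proves the theorem. ∎

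For example, no yes-or-no property of $C^\dagger|0^n\rangle$ can be guessed with advantage greater than $\mathcal O(2^{(t-n)/2})$ over the best blind guess. We close with the consequences for inversion.

**Theorem 4.** *Let $C$ be an unknown $n$-qubit Clifford unitary.*

1. *The optimal average fidelity $F_n(t)$ for preparing $C^\dagger|0^n\rangle$ with $t$ queries satisfies*
$$\frac1{1+2^{n-t+5}}\le F_n(t)\le49\cdot2^{t-n}.$$
2. *Any protocol that applies $C^\dagger$ with fidelity at least $1/2$, for every $C$ and every pure input, uses at least $n-6$ queries. The same holds for $C^T$.*
3. *Any $t$-query protocol finds a prescribed row of $S$ with average probability at most $49\cdot2^{t-n}$.*

*Proof.* Whenever $\beta\le1/d$, Theorem 3 gives $p\le49\cdot2^{t-n}$.

For the first claim, take $M_s=s$. Its average is $I/d$, which gives the upper bound. The lower bound is Theorem 1 for $t\ge3$. For $t\le2$, it is met by outputting the maximally mixed state.

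For the second claim, run the protocol on $|0^n\rangle$. The first claim gives $49\cdot2^{t-n}\ge1/2$, and so $t\ge n-6$. A protocol for $C^T$ becomes a protocol for $C^\dagger$ when the roles of $C$ and $C^*$ are exchanged, which our query model permits.

For the third claim, the identity $S^{-1}=\Lambda S^T\Lambda$ shows that row $n+j$ of $S$, with its halves exchanged, is the label of $C^\dagger Z_jC$. This is a nonidentity stabilizer of $s(C)$. Let $M_s$ accept every nonzero label $v$ for which $\pm P^v$ stabilizes $s$. By transitivity,

$$\beta=\frac{d-1}{d^2-1}<\frac1d.$$

The first $n$ rows reduce to the last $n$ on replacing $C$ by $H^{\otimes n}C$. ∎

With access to the inverse, a row of $S$ costs just one query to $C$ and one to $C^\dagger$, by applying $C^\dagger Z_jC$ to half of a Bell state [4]. Without it, a single row costs as much as the entire matrix, up to a constant factor.

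## V. Conclusion

The inverse of a Clifford unitary is unnecessary for tomography, but simulating it takes linearly many queries. The four operations $C$, $C^*$, $C^T$ and $C^\dagger$ fall into two classes. Passing between $C$ and $C^*$, or between $C^T$ and $C^\dagger$, takes at most three queries, while passing from one class to the other takes $\Theta(n)$. For the state $C^\dagger|0^n\rangle$, the transition from almost no information to almost certain preparation occurs within a window of constant width around $n$ queries.

We have not determined the leading constant for inverting the full channel, which lies between 1 and 2. Theorem 1 shows that no argument based on the single input $|0^n\rangle$ can raise the lower value. Closing the gap will require either a better protocol or a notion of record that remains valid beyond rank $n$.
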